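# A short proof of global convergence of the modified RMIL conjugate gradient algorithm for continuous monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia and Wang showed that their modified Rivaie–Mohd–Ismail–Leong (MRMIL) algorithm converges globally for a continuous monotone map on $\mathbb R^n$ that has a zero in a closed convex constraint set. This paper gives a simpler, self-contained proof. It covers all their parameter values and every relaxation factor in $(0,2)$, a range that cannot be enlarged. The proof has three features: (1) It uses a single inequality for the search direction. (2) One local estimate shows both that the line search terminates and that cluster points are solutions. (3) It examines no rejected step, takes no limit of search directions, and extracts only one subsequence. Neither Lipschitz continuity nor boundedness of the constraint set is assumed.

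**Keywords:** monotone equations; conjugate gradient method; hyperplane projection; line search; global convergence

## 1. Introduction

### 1.1. Background

Let $C\subseteq\mathbb R^n$ be closed and convex. We consider the system

$$F(x)=0,\qquad x\in C, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0\qquad\text{for all }x,y\in\mathbb R^n. \tag{1.2}$$

Many methods for (1.1) descend from the hyperplane projection method of Solodov and Svaiter [1], in which a line search produces a hyperplane separating the current iterate from the solutions. Wang et al. [2] extended this method to convex constraints. Gonçalves and Menezes [3] and Ou and Li [4] analysed general families of search directions. Xia and Wang [5] introduced the MRMIL direction and proved global convergence without Lipschitz continuity, assuming that (1.1) has a solution.

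The proof in [5] is the usual one for merely continuous maps. Closely parallel proofs are given by Jin et al. [6, Theorem 4.1] and, in 2026, by Hamiss et al. [7, Theorem 1]. One first needs to know that backtracking terminates. One then supposes that the residuals stay away from zero, deduces that the step sizes tend to zero, and passes to the limit in the last rejected trial along a convergent subsequence of points and directions.

We replace both arguments by one observation: *near a point where $F$ does not vanish, one fixed trial step always passes the line search test.* Each visit to such a neighbourhood therefore lowers the squared distance to a solution by a fixed amount, so only finitely many visits can occur.

The theorem is due to [5], and the distance estimate (Lemma 2) is the classical one going back to [1]. Excluding a cluster point by a locally uniform decrease is the principle behind Polak's algorithm models [8]. Lower bounds on the step size are standard when $F$ is Lipschitz continuous; see [6, Lemma 4.3] and [7, Lemma 7]. Our contribution is the local bound of Lemma 1, which needs only continuity at one point, and the shorter proof that results. No result from these papers is used without proof.

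### 1.2. The conjugate parameter

Write $F_k=F(x_k)$. The MRMIL direction is

$$d_0=-F_0,\qquad d_k=-F_k+\beta_kd_{k-1}\quad(k\ge1), \tag{1.3}$$

where, for a constant $\mu>1$,

$$\beta_k=\frac{\min\{|F_k^T(F_k-F_{k-1})|,\ \|F_k\|^2\}}{\mu(\|F_k\|^2+\|d_{k-1}\|^2)+\|d_{k-1}\|^2}. \tag{1.4}$$

This modification [5] of the parameter of Rivaie et al. [9] is computed only when $F_k\neq0$, so its denominator is positive.

## 2. Search direction property and algorithm framework

For $k\ge1$, (1.4) gives

$$\beta_k\|d_{k-1}\|\le\frac{\|F_k\|^2\|d_{k-1}\|}{\|F_k\|^2+\|d_{k-1}\|^2}\le\tfrac12\|F_k\|.$$

Since $\beta_k\ge0$ and $d_0=-F_0$, it follows that

$$\|d_k+F_k\|\le\tfrac12\|F_k\|\qquad(k\ge0). \tag{2.1}$$

Nothing else about $d_k$ will be needed.

The trial steps form the set $T=\{\xi\rho^m:m=0,1,2,\dots\}$. A step $t\in T$ is *acceptable* at iteration $k$ if

$$-F(x_k+td_k)^Td_k\ \ge\ \sigma t\,\|F(x_k+td_k)\|\,\|d_k\|^2. \tag{2.2}$$

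Backtracking returns the largest acceptable step, provided that one exists.

Let $P_C$ be the Euclidean projection onto $C$. We use its standard property $\|P_C[x]-z\|\le\|x-z\|$ for $x\in\mathbb R^n$ and $z\in C$.

**Algorithm 1** (MRMIL [5]). Choose $x_0\in\mathbb R^n$, $\mu>1$, $\sigma>0$, $\xi>0$, $\rho\in(0,1)$, $\gamma\in(0,2)$ and $\epsilon\ge0$. For $k=0,1,2,\dots$:

1. If $\|F_k\|\le\epsilon$, stop.
2. Compute $d_k$ from (1.3) and (1.4).
3. Let $t_k$ be the largest acceptable step, and put $w_k=x_k+t_kd_k$.
4. If $x_k\in C$ and $\|F(w_k)\|\le\epsilon$, stop.
5. Put
$$x_{k+1}=P_C[x_k-\gamma\theta_kF(w_k)],\qquad \theta_k=\frac{F(w_k)^T(x_k-w_k)}{\|F(w_k)\|^2}.$$

For $k\ge1$ we have $x_k\in C$, so Step 5 is reached only with $F(w_k)\ne0$. If it is reached with $F(w_0)=0$, we set $\theta_0=0$; the proof uses only that $x_1\in C$. We allow $\epsilon=0$ so that infinite runs can occur. The range of $\gamma$ is not stated in [5], and Section 4.2 shows that $(0,2)$ is exactly the range in which the theorem holds.

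## 3. Convergence analysis

We work under the hypotheses of [5].

**Assumption S:**

(S1) The set $C_*$ of solutions of (1.1) is non-empty.

(S2) $F$ is continuous and monotone on $\mathbb R^n$.

**Lemma 1.** *Let $F(a)\ne0$. There are $r,c>0$ such that, whenever Step 3 is reached with $\|x_k-a\|\le r$, an acceptable step exists and $t_k\|d_k\|\ge c$.*

*Proof.* Put $\delta=\|F(a)\|/7$. By continuity at $a$, choose $r>0$ such that

$$\|F(y)-F(a)\|\le\delta,\quad\text{and hence}\quad 6\delta\le\|F(y)\|\le8\delta,\qquad\text{for }\|y-a\|\le2r. \tag{3.1}$$

Fix $\tau\in T$ so small that $12\delta\tau\le r$ and $8\sigma\delta\tau\le\frac12$.

Let $\|x_k-a\|\le r$. By (2.1) and (3.1), $3\delta\le\|d_k\|\le12\delta$. Thus (3.1) also applies to $y=x_k+\tau d_k$, and $v=F(y)$ satisfies

$$\|v+d_k\|\le\|v-F_k\|+\|F_k+d_k\|\le2\delta+4\delta\le\|v\|.$$

Squaring, and using $\sigma\tau\|v\|\le\frac12$, we get

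$$-v^Td_k\ge\tfrac12\|d_k\|^2\ge\sigma\tau\|v\|\|d_k\|^2.$$

So $\tau$ is acceptable. Therefore $t_k\ge\tau$, and we may take $c=3\delta\tau$. □

**Lemma 2.** *Under Assumption S, if $z\in C_*$ and Step 5 is executed at an iteration $k\ge1$, then*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\gamma(2-\gamma)\sigma^2(t_k\|d_k\|)^4.$$

*Proof.* Put $u=F(w_k)/\|F(w_k)\|$ and $h=u^T(x_k-w_k)$, so that $\theta_kF(w_k)=hu$. By (2.2),

$$h=-t_ku^Td_k\ge\sigma(t_k\|d_k\|)^2.$$

Since $F(z)=0$, monotonicity gives $u^T(w_k-z)\ge0$, that is, $u^T(x_k-z)\ge h$. Hence

$$\|x_{k+1}-z\|^2\le\|x_k-z-\gamma hu\|^2\le\|x_k-z\|^2-\gamma(2-\gamma)h^2.$$

The lower bound on $h$ finishes the proof. □

**Theorem 1.** *Under Assumption S, every line search in Algorithm 1 terminates. If the algorithm does not stop, then $\{x_k\}$ converges to a solution of (1.1) and $\lim_{k\to\infty}\|F_k\|=0$. In particular, it stops after finitely many iterations when $\epsilon>0$.*

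*Proof.* Step 3 is reached only when $F_k\ne0$, so Lemma 1 with $a=x_k$ gives the first claim.

Suppose that the run is infinite. For $z\in C_*$, Lemma 2 shows that $\{\|x_k-z\|^2\}_{k\ge1}$ is non-increasing. Hence $\{x_k\}$ is bounded, and it has a cluster point $a$ in the closed set $C$. The successive differences of $\|x_k-z\|^2$ tend to zero, so Lemma 2 also gives $t_k\|d_k\|\to0$.

If $F(a)\ne0$, Lemma 1 would give $t_k\|d_k\|\ge c>0$ for infinitely many $k$. Therefore $a\in C_*$. By Lemma 2 with $z=a$, the sequence $\{\|x_k-a\|\}_{k\ge1}$ is non-increasing, and it has a subsequence tending to zero. Thus $x_k\to a$ and $F_k\to F(a)=0$. When $\epsilon>0$ this would trigger Step 1, so the run must be finite. □

## 4. Comparison and scope

### 4.1. Comparison with earlier proofs

Theorem 1 contains the conclusions of [5, Theorem 1], namely convergence of $\{x_k\}$ to a solution and $\liminf_k\|F_k\|=0$. Table 1 compares its proof with the argument used in [5–7]. The distance estimate is common to both, and the saving lies in the remaining steps.

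**Table 1.** Ingredients of the two proofs.

| Ingredient | Argument of [5–7] | Section 3 |
|---|---|---|
| Direction estimates | Sufficient descent and bounds on the norm | (2.1) |
| Termination of backtracking | Needed as a separate fact | The case $a=x_k$ of Lemma 1 |
| Showing $t_k\to0$ and analysing the rejected step $t_k/\rho$ | Needed | Not needed |
| Convergent subsequence of directions | Needed | Not needed |
| Limits in the descent and line search inequalities | Two | None |
| Subsequences needed for convergence of $\{x_k\}$ | One of pairs $(x_k,d_k)$, then one with $F_k\to0$ | One, of $\{x_k\}$ |

The proof in [5] also refers to [10] for its two lemmas, whereas Sections 2 and 3 above contain the whole argument.

### 4.2. Scope of the argument

The following remarks are not used in the proof of Theorem 1.

**The range of $\gamma$.** Convergence can fail for every $\gamma\notin(0,2)$. Let $C$ be the closed unit disc in $\mathbb R^2$, let $F$ be rotation through a right angle, and take $\|x_0\|=1$ and $\epsilon=0$. Since $F$ is linear and $F(x)^Tx=0$ for all $x$, Assumption S holds with $C_*=\{0\}$.

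Suppose that $\|x_k\|=1$. By (2.1), $F_k^Tw_k=t_kF_k^Td_k<0$, so $w_k\neq0$ and the algorithm does not stop. In the notation of Lemma 2, $u^Tw_k=0$ and hence $u^Tx_k=h$. Consequently,

$$\|x_k-\gamma hu\|^2=1-\gamma(2-\gamma)h^2\ge1,$$

which gives $\|x_{k+1}\|=1$. Thus $\|F_k\|=1$ for all $k$.

**Other directions.** The simplification does not depend on the special form (2.1). Suppose only that

$$F_k^Td_k\le-P_1\|F_k\|^2,\qquad\|d_k\|\le P_2\|F_k\|$$

for constants $P_1,P_2>0$, as in the framework of [6]. Put $v=F(x_k+\tau d_k)$. By the Cauchy–Schwarz inequality, $\tau\in T$ is acceptable whenever

$$P_2\frac{\|v-F_k\|}{\|F_k\|}+\sigma P_2^2\tau\|v\|\le P_1.$$

If $F(a)\neq0$, the left side tends to zero as $(x_k,\tau)\to(a,0)$, uniformly over such directions. Moreover, $\|d_k\|\ge P_1\|F_k\|\ge\frac12P_1\|F(a)\|$ for $x_k$ near $a$. Hence Lemma 1 remains true, and Lemma 2 and Theorem 1 follow as before.

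**The stopping test.** Step 4 follows [5] and does not ensure that $w_k\in C$. One may test $w_k\in C$ instead, as in [7], and let the line search reject zeros of $F$ outside $C$ so that Step 5 remains defined. The proof is unchanged, because the step $\tau$ in Lemma 1 has $\|v\|\ge6\delta>0$.

## 5. Conclusions

For a continuous monotone map on $\mathbb R^n$ with a zero in the closed convex set $C$, and for $\gamma\in(0,2)$, convergence of the MRMIL algorithm follows from two short estimates. Continuity keeps the step length $t_k\|d_k\|$ away from zero near any point where $F$ does not vanish, while monotonicity forces this length to tend to zero. The first estimate also shows that the line search terminates, so the line search has to be analysed only once.
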